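# Exact Identifiability of Nonlinear Representations from Texture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the unsupervised recovery of $d$ latent variables from observations $X=f(S)\in\mathbb R^D$ with $D>d$. Existing guarantees for random mixing functions carry an error governed by the distance of $f$ from a local isometry. We show that exact recovery is possible at any such distance. Perturb an arbitrary smooth mixing function by a stationary random field of finite smoothness and arbitrarily small amplitude. For a large class of fields, Gaussian or not, the latent variables are then almost surely identified up to an affine map. Neither their distribution nor the law of the field has to be known. For bounded independent sources we obtain exact identifiability of nonlinear ICA, even after an unknown smooth transformation of the observations. Recovery is also stable. For Matérn fields of smoothness $\nu>1+d/2$ and every fixed $D>d$, the minimax error from $n$ samples is $n^{-\nu/(2\nu+d-2)+o(1)}$, and this rate tolerates polynomially small adversarial noise.

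## 1 Introduction

A learned representation is most useful when it agrees with the variables that generated the data. This can be guaranteed for linear mixtures of independent non-Gaussian sources (Comon, 1994), but not for general nonlinear mixtures (Hyvärinen & Pajunen, 1999). Without side information one therefore restricts the model. Examples are local isometries (Horan et al., 2021), conformal maps (Buchholz et al., 2022), piecewise linear maps of Gaussian mixtures (Kivva et al., 2022), and analytic maps of Laplace-like sources (Manring & Huang, 2026).

Buchholz & Schölkopf (2024) asked what can be recovered from data that obey no such exact restriction. They measure the distance of $f$ from a local isometry by a quantity $\Theta_p(f)$, and they recover independent sources with mean correlation coefficient $\mathrm{MCC}\ge 1-C\Theta_p^2(f)$. Nelson et al. (2026) give related bounds for bi-Lipschitz decoders.

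A motivating example of Buchholz & Schölkopf (2024, Appendix J) is a random mixing function whose $D$ coordinates are independent Gaussian fields, for instance with a Matérn kernel. This is also the model of Lawrence (2005). It satisfies $\Theta_2=O(D^{-1/2})$, and its latent geometry is known to emerge as $D\to\infty$ (see also Whiteley et al., 2022).

The approach through isometry leaves three gaps. At fixed $D$ its error bound does not vanish, even with infinite data. Its hypothesis depends on the Euclidean metric of the observations, so a change of units in one sensor can destroy it. Finally, it needs the exact data manifold: Buchholz & Schölkopf leave finite samples and noise open and point to Nash's embedding theorem as an obstacle.

We address these gaps through another property of a random mixing function: its fine structure looks the same everywhere in latent space. Our contributions are the following.

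1. We prove exact affine identifiability for almost every random perturbation of every smooth mixing function, with dependent latent variables allowed. The admissible perturbations include all isotropic Gaussian fields of smoothness $1<\nu<\infty$, as well as anisotropic and non-Gaussian fields.
2. We prove that nonlinear ICA with bounded sources is exactly identifiable in a dense function class that is closed under all smooth diffeomorphisms of the observation space.
3. For Matérn perturbations with $\nu>1+d/2$ we determine the minimax exponent of recovery from finitely many samples, allowing adversarial noise.

The closest earlier result is due to Anderes & Chatterjee (2009). They consistently estimate a deformation of a planar, non-differentiable, isotropic Gaussian field observed on a known grid; see also Clerc & Mallat (2003). Their deformation is deterministic and smoother than the field. We see only an unparametrized point cloud, and the deformation in any chart is random and as rough as the field itself.

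From this literature we borrow higher order quadratic variations (Istas & Lang, 1997; Loh, 2015). Our chain rule, Lemma B.1, is a finite difference form of the paracomposition formula of Alinhac (1986). The idea of randomly perturbing an arbitrary instance comes from smoothed analysis (Spielman & Teng, 2004).

Section 2 introduces the model. Section 3 treats exact identifiability, Section 4 treats finite samples and noise, and Section 5 concludes. The proofs are in the appendices. The constants $c,C>0$ may vary between occurrences, and $|\cdot|$ is the Euclidean or Frobenius norm.

## 2 Setting

Throughout, $D>d\ge2$ and *smooth* means $C^\infty$. For the exact results we need only one assumption on the latent variables.

**Assumption 2.1.** The law $\mathbb P$ of $S$ has support $\overline\Omega$, where $\Omega\subset\mathbb R^d$ is a bounded connected Lipschitz domain.

A *mixing function* is a $C^1$ map into $\mathbb R^D$, defined near $\overline\Omega$, that is injective on $\overline\Omega$ and has injective differential there. We write $M=f(\overline\Omega)$.

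We call a finite measure $\mu$ on $\mathbb R^d$ a *spectrum of smoothness* $\nu\in(1,\infty)$ if $\mu_0\le\mu\le C\mu_0$ for some rotation invariant measure $\mu_0$, and

$$\nu=\sup\Big\{\beta:\int|\omega|^{2\beta}\,\mu(d\omega)<\infty\Big\}.$$

Let $\Delta_e g(s)=g(s+e)-g(s)$, and let $\Delta_e^k$ be the $k$-th iterate. For a stationary field with spectral measure $\mu$, this difference has variance

$$V(e)=\int\big(2\sin(e\cdot\omega/2)\big)^{2k}\,\mu(d\omega).$$

A texture is a function whose small differences have this size in every region.

**Definition 2.2.** A function $\xi:\mathbb R^d\to\mathbb R^m$ is a *texture* if there are a spectrum $\mu$ of smoothness $\nu$ and $c>0$ with the following properties. First, $\xi\in C^\beta_{\rm loc}$ for all $\beta<\nu$. Second, for all large $k$ and all cubes $Q,Q'\subset\mathbb R^d$ with rational corners,

$$\int_{Q\times Q'}\Delta^k_{he}\xi(s)\,\Delta^k_{he}\xi(s)^\top\,ds\,de=|Q|\int_{Q'}V(he)\,de\cdot\mathrm{Id}_m+O(h^{2\nu+c})\tag{1}$$

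as $h=2^{-j}\to0$.

The definition is deterministic, and nonzero multiples of textures are textures. Appendix A verifies it for two families of random fields.

**Proposition 2.3.** *A field $\xi$ is almost surely a texture if its coordinates are independent copies of one of the following.*

1. *A centered stationary Gaussian field whose spectral measure is a spectrum. This includes every isotropic Gaussian field with $1<\nu<\infty$.*
2. *The shot noise $\sum_{j\ge0}2^{-j\nu}\sum_{y\in\mathcal Y_j}\pm\,\phi(2^js-y)$ with $\nu>1$. Here the $\mathcal Y_j$ are independent Poisson processes of unit intensity, the signs are independent and uniform, and $\phi\in C_c^\infty$ has $\int\phi\ne0$.*

We consider two classes of mixing functions.

- $\mathcal F_{\rm add}$ consists of the mixing functions $f=f_0+\xi$, where $f_0$ is smooth and $\xi$ is an $\mathbb R^D$-valued texture.
- $\mathcal F_{\rm tex}$ consists of the mixing functions $f(s)=\Psi(s,\xi(s))$, where $\Psi=\Psi(s,y)$ is smooth and $\xi$ is a texture. We require that at no $s\in\Omega$ the range of $\partial_y\Psi(s,\xi(s))$ is contained in the range of $Df(s)$.

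The last condition says that the texture moves the data manifold and does not merely slide along it. Since $D>d$, we have $\mathcal F_{\rm add}\subset\mathcal F_{\rm tex}$.

Both classes are large. For every smooth mixing function $f_0$ and every texture $\xi$, the function $f_0+\sigma\xi$ lies in $\mathcal F_{\rm add}$ for small $\sigma>0$. Moreover, $\Phi\circ f\in\mathcal F_{\rm tex}$ whenever $f\in\mathcal F_{\rm tex}$ and $\Phi$ is a smooth diffeomorphism of $\mathbb R^D$.

## 3 Exact Identifiability for textured Mixing Functions

In our main result, the two models may have different domains, latent distributions, spectra and smoothness.

**Theorem 3.1.** *Let $\mathbb P,\tilde{\mathbb P}$ satisfy Assumption 2.1, let $f_*\mathbb P=\tilde f_*\tilde{\mathbb P}$, and put $T=\tilde f^{-1}\circ f$.*

1. *If $f,\tilde f\in\mathcal F_{\rm add}$, then $T$ is affine.*
2. *If $f,\tilde f\in\mathcal F_{\rm tex}$, then $A_1\circ T\circ A_2$ is conformal for some invertible linear maps $A_1,A_2$.*

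Bounded independent sources with connected support, as in the final theorem of Buchholz & Schölkopf (2024), are supported on a cuboid. This removes the remaining ambiguity.

**Corollary 3.2.** *If in addition $\mathbb P$ and $\tilde{\mathbb P}$ have independent components, then for all $f,\tilde f\in\mathcal F_{\rm tex}$ the map $T$ consists of a permutation, a rescaling and a shift of the coordinates. In particular $\mathrm{MCC}(T(S),S)=1$.*

The proofs are in Appendix B, and the idea is short. To leading order, a high order difference of $\tilde f\circ T$ has two terms. One is the texture of $\tilde f$, stretched by $DT$. The other comes from the roughness of $T$. The second term can be as large as the first, but it is tangent to $M$, so projecting onto the normal space removes it. Since both textures are homogeneous, the stretch must then be the same everywhere.

**Remark 3.3.**

- The exceptional null set in Proposition 2.3 concerns $\xi$ alone. Thus $f_0$, $\Psi$ and $\mathbb P$ may be chosen by an adversary who has seen $\xi$.
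- Finite smoothness is needed. If $\xi$ is smooth, then $f_0+\xi$ is an arbitrary smooth function.
- The condition $D>d$ is needed. For $D=d$, take any smooth diffeomorphism $\Phi$ of $\mathbb R^d$, and let $f=\mathrm{id}+\sigma\xi$, $\tilde f=\Phi+\sigma\xi$ and $\tilde{\mathbb P}=T_*\mathbb P$. The observations agree, and $T\to\Phi^{-1}$ as $\sigma\to0$.

## 4 Finite Samples and Noise

Buchholz & Schölkopf (2024, Section 3) warn that identifiability in a dense function class can be brittle, and no guarantee can be uniform over $\mathcal F_{\rm add}$. For a typical draw of the perturbation, however, the error decays polynomially.

**Assumption 4.1.** We have $f=f_0+\xi$, where $f_0$ is smooth and deterministic. The coordinates of $\xi$ are independent centered Gaussian fields with the Matérn spectral density $\sigma^2(1+|\omega|^2)^{-\nu-d/2}$, where $\sigma>0$ and $\nu>1+d/2$.

Such an $f$ is a mixing function with probability close to one if $f_0$ is a mixing function and $\sigma$ is small. If $D>2d$, the usual dimension count gives probability one for every $f_0$, including $f_0=0$.

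Fix $\Lambda_0>1$. Let $\mathcal P$ be the set of laws whose density with respect to the uniform law on $\Omega$ lies in $[\Lambda_0^{-1},\Lambda_0]$. For a nonempty open set $\Omega_0\Subset\Omega$, define

$$\mathrm{err}(\hat S)^2=\min_L\frac1n\sum_{i:\,S_i\in\Omega_0}|\hat S_i-L(S_i)|^2,\qquad \gamma=\frac{\nu}{2\nu+d-2},$$

where $L$ ranges over rigid motions, reflections included.

**Theorem 4.2.** *Let Assumption 4.1 hold and let $\eta>0$. There is an estimator $\hat S$, depending only on the observations and on $d,\nu,\sigma,\eta$, with the following property. For each $n$, let $S_1,\dots,S_n$ be i.i.d. from any $\mathbb P_n\in\mathcal P$ and independent of $\xi$. Let the observations be arbitrary points with*

$$|X_i-f(S_i)|\le\delta_n:=n^{-\gamma-\nu/d}.$$

*Then, almost surely on the event that $f$ is a mixing function, for every $\Omega_0$ and all large $n$,*

$$\mathrm{err}(\hat S)\le n^{-\gamma+\eta}.$$

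The exponent cannot be improved.

**Theorem 4.3.** *Let Assumption 4.1 hold, let $f_0$ be known, and let $X_i=f(S_i)$. For every positive sequence $c_n\to0$,*

$$\inf_{\hat S}\ \sup_{\mathbb P\in\mathcal P}\ \Pr\big(\mathrm{err}(\hat S)\ge c_nn^{-\gamma}\big)\to1.$$

The proofs are in Appendices C and D. To see where $\gamma$ comes from, note that the texture in a cube of side $r$ reveals the latent metric with accuracy $(nr^d)^{-1/2}$. The metric itself has details of size $r^{\nu-1}$ at that scale. The two balance at $r=n^{-1/(2\nu+d-2)}$. A rigidity estimate in a negative Sobolev norm then gains a factor $r$ in passing from the metric to the coordinates, which gives $r^\nu=n^{-\gamma}$.

**Remark 4.4.**

- For $d=2$ the exponent is the parametric one, $\gamma=1/2$. In every dimension $\gamma>1/4$ under Assumption 4.1.
- In terms of the noise level, $n^{-\gamma}=\delta_n^{\,d/(2\nu+2d-2)}$, so recovery is Hölder stable. We do not claim that this noise exponent is optimal.
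- The sample size from which the bound holds depends on $f$, and it is not uniform as $\sigma\to0$.

## 5 Conclusion

A random mixing function contains more information than its approximate isometry. With one observed dimension more than there are latent variables, its fine structure identifies them exactly, and in the Matérn model we found the optimal exponent of recovery.

Homogeneity of the texture is a modelling assumption. Our classes contain no smooth maps, so the results complement the worst-case theory for approximate isometries. Theorem 4.2 needs a known kernel, concerns the interior of the domain, and says nothing about computation. Efficient algorithms, sharp rates for $\nu\le1+d/2$, and rates in $\mathcal F_{\rm tex}$ are not addressed here.

# Supplementary Material

Appendix A treats the examples, Appendix B proves exact identifiability, and Appendices C and D prove the upper and lower bounds on the rate.

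## A Random fields are textures

*Proof of Proposition 2.3.* Write $\xi=\sum_{j\ge0}\xi_j$. For shot noise, $\xi_j$ is the $j$-th summand. For a Gaussian field, it is the part with frequencies in $2^{j-1}<|\omega|\le2^j$, or in $|\omega|\le1$ for $j=0$.

In both cases $\mathbb E|D^l\xi_j(s)|^p\le C2^{jp(l-\beta)}$ for all $l$, $p$ and $\beta<\nu$. Apply the Sobolev inequality on cubes of side $2^{-j}$ with $p$ large, and then the Borel–Cantelli lemma. Almost surely, on bounded sets,

$$|D^l\xi_j|\le C_{l,\beta}\,2^{j(l-\beta)}\qquad\text{for all } j,\ l \text{ and }\beta<\nu.\tag{2}$$

Summing over $j$ gives the Hölder regularity.

The main term in (1) is the expectation of the left side. It therefore suffices to show, for coordinates $a,b$, large $k$ and every $\beta<\nu$, that

$$\operatorname{Var}\int_Q\Delta^k_{he}\xi^a\,\Delta^k_{he}\xi^b\,ds\le Ch^{4\beta+1/2}\tag{3}$$

uniformly for bounded $e$. Chebyshev's inequality and Borel–Cantelli then give (1) with $c=1/8$.

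In the Gaussian case, let $\rho$ be the covariance function of $\Delta^k_{he}\xi^a$. Its spectral measure is at most $C\mu'$, where $\mu'=\min(1,h|\omega|)^{2k}\mu_0$ has mass $O(h^{2\beta})$. The variance in (3) is at most

$$C\int\rho(s)^2\exp(-|s|^2/2)\,ds\le C\iint\exp(-|\omega-\omega'|^2/2)\,\mu'(d\omega)\,\mu'(d\omega').$$

The ball $|\omega|\le h^{-1/2}$ has $\mu'$-mass $O(h^k)$. On every larger sphere the mean of $\exp(-|\omega-\omega'|^2/2)$ is $O(h^{1/2})$, because $d\ge2$. Since $\mu'$ is rotation invariant, (3) follows.

For shot noise, $\Delta^k_{he}\xi^a(s)$ has $L^4$ norm $O(h^\beta)$. The layers with $2^j\le h^{-1/2}$ contribute only $O(h^{k/2})$ to this norm. The sum of the other layers has range of dependence $O(h^{1/2})$. This again gives (3). ∎

## B Proof of exact identifiability

We begin with the chain rule.

**Lemma B.1.** *For $\nu>1$ there are $c>0$ and $k_0$ with the following property. Let $g$ and $T$ be composable maps between open subsets of Euclidean spaces, both locally $C^\beta$ for every $\beta<\nu$. Then for $k\ge k_0$, locally uniformly in $s$ as $e\to0$,*

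$$\Delta_e^k(g\circ T)(s)=\Delta^k_{DT(s)e}\,g\,(T(s))+Dg(T(s))\,\Delta^k_eT(s)+O(|e|^{\nu+c}).$$

*Proof.* Let $h=|e|$, $H=h^{1-\varepsilon}$ and $\alpha=\frac12\min(1,\nu-1)$. Mollify at scale $H$ with a compactly supported kernel whose moments of orders $1,\dots,\lceil\nu\rceil$ vanish. This gives $g=g^-+g^+$ with

$$|g^+|\le CH^{\nu-\varepsilon},\quad|Dg^+|\le CH^{\nu-1-\varepsilon},\quad\|g^-\|_{C^{1,\alpha}}\le C,\quad|D^lg^-|\le C_lH^{1-l}\ \ (l\ge1),$$

and likewise $T=T^-+T^+$. Taylor's formula yields

$$g\circ T=g^-\circ T^-+(Dg^-\circ T^-)\,T^++g^+\circ T+O(H^{2\nu-1-2\varepsilon}).\tag{4}$$

The $k$-th derivatives of $g^-$, $T^-$ and $g^-\circ T^-$ are $O(H^{1-k})$. Their $k$-th differences with steps of size $O(h)$ are therefore $O(h^{\varepsilon k})$.

At the nodes $s+le$, $0\le l\le k$, we have

$$Dg^-\circ T^-=Dg(T(s))+O(H^\alpha),\qquad T(s+le)=T(s)+l\,DT(s)e+O(h^{1+\alpha}).$$

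Applying $\Delta_e^k$ to (4) thus gives the claimed formula with error $O(h^{\varepsilon k}+H^{\nu+\alpha-\varepsilon}+H^{2\nu-1-2\varepsilon})$. This is $O(h^{\nu+\alpha/2})$ if $\varepsilon$ is small and $k$ is large. ∎

*Proof of Theorem 3.1.* The observed laws have the same support. By invariance of domain, $T$ maps $\Omega$ onto $\tilde\Omega$. Locally $T=(\pi\tilde f)^{-1}\circ\pi f$ for a coordinate projection $\pi$, so $T$ is a $C^1$ diffeomorphism up to the boundary.

By symmetry we may assume $\nu\le\tilde\nu$. Then $T\in C^\beta_{\rm loc}$ for all $\beta<\nu$. Fix a large $k$.

**Step 1: the normal parts of the textures agree.** Lemma B.1 applied to $\Psi$ and $(\mathrm{id},\xi)$ gives

$$\Delta^k_ef=\partial_y\Psi\,\Delta_e^k\xi+O(|e|^{\nu+c}),$$

and the same holds for $\tilde f$. Let $P^\perp(s)$ be the orthogonal projection onto the normal space of $M$ at $f(s)$. Apply the lemma to $f=\tilde f\circ T$ and multiply by $P^\perp(s)$, which annihilates $D\tilde f(T(s))$. Locally uniformly in $(s,e)$,

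$$N(s)\,\Delta^k_{he}\xi(s)=\tilde N(s)\,\Delta^k_{hDT(s)e}\tilde\xi(T(s))+O(h^{\nu+c}),$$

where

$$N=P^\perp\partial_y\Psi(s,\xi(s)),\qquad \tilde N=P^\perp\partial_y\tilde\Psi(T(s),\tilde\xi(T(s))).$$

These matrices are continuous in $s$ and nowhere zero. In the additive case $N=\tilde N=P^\perp$. Both sides are $O(h^\beta)$ for every $\beta<\nu$. Hence, with a smaller $c$,

$$|N(s)\,\Delta^k_{he}\xi(s)|^2=|\tilde N(s)\,\Delta^k_{hDT(s)e}\tilde\xi(T(s))|^2+O(h^{2\nu+c}).\tag{5}$$

**Step 2: choice of scales.** Put $v(t)=\int\min(1,t|\omega|)^{2k}\mu(d\omega)$, and define $\tilde v$ likewise. The function $v$ is nondecreasing and satisfies $v(2t)\le4^kv(t)$.

For $d\ge2$, the mean of $(2\sin(t\theta_1/2))^{2k}$ over unit vectors $\theta$ is comparable to $\min(1,t)^{2k}$. Comparison with $\mu_0$ therefore gives $V(e)\asymp v(|e|)$, and in the same way $\tilde V(e)\asymp\tilde v(|e|)$.

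By the definition of $\nu$, the bound $v(t)=O(t^{2\beta})$ holds for $\beta<\nu$ and fails for $\beta>\nu$. Fix $\varepsilon\in(0,1)$ smaller than the exponents $c$ in (5) and in (1) for both textures. There are arbitrarily small dyadic $t$ with $v(t)\ge t^{2\nu+\varepsilon}$. For each of them, choose a dyadic $h\le t$ that maximizes $v(h)/h^{2\nu-\varepsilon}$. This is the classical device of Pólya peaks. It gives a sequence $h\to0$ with

$$v(h)\ge h^{2\nu+\varepsilon},\qquad v(\tau h)\le\tau\,v(h)\quad\text{for dyadic }\tau\le1.\tag{6}$$

We work along this sequence. All errors in (1) and (5) are then $o(v(h))$.

Take a rational cube $\tilde Q\Subset\tilde\Omega$ on which $\tilde N\circ T^{-1}$ is sufficiently close to a nonzero constant. Integrate (5) over the set where $T(s)\in\tilde Q$ and $DT(s)e\in[-\tau,\tau]^d$. By (1), the right side is at least $c\tau^d\tilde v(\tau h)-o(v(h))$, and the left side is at most $C\tau^dv(\tau h)+o(v(h))$. Thus

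$$\limsup_{h\to0}\ \tilde v(\tau h)/v(h)\le C\tau\qquad\text{for dyadic }\tau\le1.\tag{7}$$

**Step 3: passage to the limit.** Let $\mu_h$ be the image of $\min(1,h|\omega|)^{2k}\mu/v(h)$ under $\omega\mapsto h\omega$. Then

$$\frac{V(he)}{v(h)}=\int\frac{(2\sin(e\cdot\omega/2))^{2k}}{\min(1,|\omega|)^{2k}}\,\mu_h(d\omega).$$

By (6), the probability measures $\mu_h$ satisfy $\mu_h(|\omega|\ge1/\tau)\le\tau$. The functions $V(h\,\cdot)/v(h)$ are therefore locally bounded and equicontinuous. By (7), so are the functions $\tilde V(h\,\cdot)/v(h)$. Along a subsequence they converge locally uniformly to continuous limits $V_*$ and $\tilde V_*$. From $V\asymp v$ we get

$$V_*(0)=0,\qquad V_*(e)\ge c\ \text{ if }|e|=1,\qquad V_*(e)\le CV_*(e')\ \text{ if }|e|=|e'|.\tag{8}$$

By (1), the positive semidefinite measures $v(h)^{-1}\Delta^k_{he}\xi\,\Delta^k_{he}\xi^\top ds\,de$ converge vaguely to $V_*(e)\,\mathrm{Id}\,ds\,de$. The same holds for $\tilde\xi$ and $\tilde V_*$.

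Test (5) against a continuous function with compact support in $\Omega\times\mathbb R^d$. On the right side, substitute first $\tilde e=DT(s)e$ and then $\tilde s=T(s)$. In the limit we obtain

$$|N(s)|^2\,V_*(e)=|\tilde N(s)|^2\,\tilde V_*(DT(s)e)\qquad\text{for all }s\in\Omega,\ e\in\mathbb R^d.\tag{9}$$

**Step 4: rigidity.** Fix $s_0\in\Omega$. By (9), the matrix $B(s)=DT(s_0)^{-1}DT(s)$ belongs to the group

$$\mathcal H=\{B\in\mathrm{GL}(d):V_*\circ B=\lambda V_*\text{ for some }\lambda>0\}.$$

Let $B\in\mathcal H$ have extreme singular values $\sigma_{\max}=|Be|$ and $\sigma_{\min}=|Be'|$, with unit vectors $e,e'$. By (8),

$$c\le V_*(Be/\sigma_{\max})=\lambda V_*(e/\sigma_{\max})\le C\lambda V_*(e'/\sigma_{\max})=CV_*(Be'/\sigma_{\max}).$$

Since $V_*$ is continuous and vanishes at $0$, the ratio $\sigma_{\min}/\sigma_{\max}$ is bounded below on $\mathcal H$. Hence the matrices $|\det B|^{-1/d}B$ form a relatively compact group, which preserves some inner product. So there is an invertible $A$ such that every $AB(s)A^{-1}$ is a multiple of an orthogonal matrix. This proves part 2 with $A_1=A\,DT(s_0)^{-1}$ and $A_2=A^{-1}$.

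In the additive case, (9) gives $V_*\circ B(s)=V_*$. Then $AB(s)A^{-1}$ is orthogonal. Otherwise the powers of $B(s)$ or of its inverse would tend to zero, contradicting (8). Thus $A_1\circ T\circ A_2$ is a local isometry of a connected domain in $\mathbb R^d$, and it is affine. ∎

*Proof of Corollary 3.2.* The map $T'=A_1\circ T\circ A_2$ is a conformal $C^1$ diffeomorphism between closed parallelepipeds. Its differential maps tangent cones onto tangent cones, so $T'$ maps facets to facets.

For $d\ge3$, every conformal $C^1$ map of a domain is a Möbius transformation (Hartman, 1958). A finite pole of $T'$ would lie on the hyperplane of every facet, because these are mapped to hyperplanes. Two of them are parallel, so there is no finite pole and $T'$ is affine.

For $d=2$ we may assume that $T'$ is holomorphic. The argument of its derivative is harmonic, continuous up to the boundary, and constant on each side. It is therefore constant, and $T'$ is again affine.

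Finally, an affine bijection between cuboids maps edges to edges, so $T$ has the stated form. ∎

## C Proof of the upper bound

We prove Theorem 4.2. Fix a small $\varepsilon>0$ such that $\beta=\nu-\varepsilon>2$ is not an integer, and fix an integer $k\ge\nu/\varepsilon$. Set

$$h_0=n^{-1/d}\log n,\qquad h=h_0\log n,\qquad r=n^{-1/(2\nu+d-2)},$$

and let $H$ be the power of two in $[n^\varepsilon h,2n^\varepsilon h)$. Since $\nu>1+d/2$, for large $n$ we have

$$r^\nu=n^{-\gamma},\quad(nr^d)^{-1/2}=r^{\nu-1},\quad h\le r^2,\quad h^{\nu-1}\le r^\nu,\quad\delta_n\le h^\nu r^\nu.\tag{10}$$

We write $A\lessapprox B$, or $A=O^*(B)$, if almost surely $|A|\le n^{c\varepsilon}B$ for all large $n$, with $c$ depending only on $d$ and $\nu$. This notation absorbs logarithms and all constants, including those that depend on $k$ or $f$.

Split $\xi=\xi^-+\xi^+$ into its independent parts with frequencies at most $1/H$ and above $1/H$, and put $f^-=f_0+\xi^-$. By (2), on bounded sets,

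$$|\xi^+|\lessapprox h^\nu,\quad|D\xi^+|\lessapprox h^{\nu-1},\quad\|f^-\|_{C^2}\le C,\quad|D^lf^-|\le C_lH^{1-l}\ \ (l\ge1).\tag{11}$$

Let $K$ be the covariance function of a coordinate of $\xi^+$, and let $K^*(s)=\sup_{|t-s|\le H}|K(t)|$. The function $K$ is known and radial. Its spectral formula, the Sobolev inequality on balls of radius $H$, and Plancherel's theorem give

$$|D^lK|\lessapprox h^{2\nu-l}\ \ (l\le2),\qquad\|K^*\|_2^2\le C\sum_{l\le d}H^{2l}\|D^lK\|_2^2\lessapprox h^{4\nu+d}.\tag{12}$$

Finally, $nh_0^d\ge\log^2n$. By Chernoff's bound, for each fixed $c>0$ and all large $n$, every ball of radius $ch_0$ in $\Omega$ contains a number of samples comparable to $nh_0^d$.

**Step 1: charts from the data.** Enumerate the open boxes $W=U^*\times U^\perp$ with rational corners, where $U^*$ is a cube in some $d$ of the $D$ coordinates. Let $U\subset U'$ be the cubes concentric with $U^*$ that have one half and three quarters of its side.

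By a *graph* we mean the graph of a $D$-Lipschitz map from $U^*$ to the closed middle half of $U^\perp$. We *retain* $W$ if the observations in $W$ are within Hausdorff distance $1/\log n$ of a graph.

Every point of $f(\Omega)$ lies in $U\times U^\perp$ for a box that is retained for all large $n$. To see this, choose the coordinates that give the largest minor of $Df$, so that the tangent plane has slope at most $D/2$. Then take a small box, with $U^*$ much smaller than $U^\perp$, such that $M$ is still a graph in a slightly larger box.

Conversely, if $W$ is retained infinitely often, then $M\cap W$ is a graph by the Arzelà–Ascoli theorem. In Steps 2–5 we fix such a box and consider those $n$ for which it is retained.

Let $F$ consist of the $d$ chosen coordinates of $f$, and let $g$ be one further coordinate. Write $(x_i,y_i)$ for these coordinates of $X_i\in W$, and restrict $\xi^+$ to them too. Composing the graph map with $f^{-1}$ gives a continuous injection $\psi_0$ of $U^*$, whose image is open in $\Omega$ by invariance of domain. The Lipschitz bound makes $DF$ invertible there. So $\psi_0$ is a local inverse of $F$, and it lies in $C^{\beta'}_{\rm loc}$ for all $\beta'<\nu$. Our goal is to estimate $\psi_0$.

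Choose a finite union $O$ of rational balls with $\psi_0(\overline{U'})\subset O\Subset\psi_0(U^*)$. For large $n$ we can define

$$\psi^-=(F^-|_O)^{-1},\quad u^-=g^-\circ\psi^-,\quad N^-=(-Du^-,1),\quad x_i^-=F^-(S_i)\ \ (S_i\in O).$$

All observations used below have $S_i\in O$. The function $u^-$ inherits the bounds on $f^-$ in (11), as one sees by rescaling by $H$. We have $|x_i-x_i^-|\lessapprox h^\nu$, and Taylor's formula gives

$$y_i=u^-(x_i)+N^-(x_i^-)\cdot\xi^+(S_i)+O^*(h^\nu r^\nu).\tag{13}$$

For fixed $W$ and $O$, the objects $\psi^-,u^-,N^-,x_i^-$ are measurable with respect to $\mathcal G=\sigma(\xi^-,S_1,\dots,S_n)$, which is independent of $\xi^+$. We apply conditional estimates on the $\mathcal G$-measurable event that their bounds hold with a given integer constant. There are countably many choices of $W$, $O$ and this constant, so Borel–Cantelli gives almost sure statements for all choices at once.

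**Step 2: measuring the texture.** For $z$ near $U$, fit a polynomial of degree less than $k$ to the $(x_i,y_i)$ by least squares with weights $(1-|x_i-z|/h_0)_+$. Write its value at $z$ as $\sum_i\ell_i(z)y_i$. Put $\hat N(z)=(-p(z),1)$, where $p(z)$ is its gradient at $z$.

By the sample counts above, the normalized Gram matrix of this fit is bounded and uniformly positive definite. Hence the weights $\ell_i$ reproduce polynomials of degree less than $k$, and $\sum_i|\ell_i|\le C$. Moving all points by at most $t=o(h_0)$ changes the weights by $O(t/h_0)$ in $\ell^1$.

On balls of radius $Ch$, the function $u^-$ is within $Ch^kH^{1-k}\le Ch^{2\nu}$ of its Taylor polynomial of degree $k-1$. Together with (13) this gives $\hat N=N^-+O^*(h^{\nu-1})$.

Let $\mathcal E=\{e_a+e_b:1\le a\le b\le d\}$, where $e_1,\dots,e_d$ is the standard basis. For $z\in U$ and $e\in\mathcal E$, put $w_i=\Delta^k_{he}\ell_i(z)$. These weights are bounded in $\ell^1$, are supported within distance $Ch$ of $z$, and annihilate polynomials of degree less than $k$. For a candidate $\psi:U'\to\mathbb R^d$ define

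$$Y=\frac{\sum_iw_iy_i}{h^\nu|\hat N(z)|},\qquad m[\psi]=h^{-2\nu}\sum_{i,j}w_iw_j\,\frac{\hat N(x_i)\cdot\hat N(x_j)}{|\hat N(z)|^2}\,K\big(\psi(x_i)-\psi(x_j)\big).$$

We regard $m[\psi]$ and the residual $R[\psi]=Y^2-m[\psi]$ as functions of $z$ with values in $\mathbb R^{\mathcal E}$. Both are computable from the data.

Let $w_i^-$ be the weights built from the points $x_i^-$. They satisfy $\sum_i|w_i-w_i^-|\lessapprox h^{\nu-1}$. Put

$$Y^-=\frac{\sum_iw_i^-\,N^-(x_i^-)\cdot\xi^+(S_i)}{h^\nu|N^-(z)|},\qquad Z=(Y^-)^2-\mathbb E\big[(Y^-)^2\mid\mathcal G\big].$$

By (10)–(13), we have $Y=Y^-+O^*(r^\nu)$ and $|Y^-|,|Z|\lessapprox1$. Since $\psi_0(x_i)=S_i+O(\delta_n)$, also $m[\psi_0]=\mathbb E[(Y^-)^2\mid\mathcal G]+O^*(r^\nu)$. Therefore

$$R[\psi_0]=Z+O^*(r^\nu).\tag{14}$$

Given $\mathcal G$, the process $Y^-$ is centered Gaussian, with covariance bounded in absolute value by $Ch^{-2\nu}K^*(\psi^-(z)-\psi^-(z'))$. Let $a$ be a $\mathcal G$-measurable function on $U$. By (12) and Schur's test, each component of $\int_UaZ$ has conditional variance $\lessapprox h^d\|a\|_2^2$.

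A centered Gaussian quadratic form exceeds $t$ standard deviations with probability at most $C\exp(-ct)$. Hence, simultaneously for polynomially many such functions $a$,

$$\Big|\int_UaZ\Big|\lessapprox n^{-1/2}\|a\|_2.\tag{15}$$

**Step 3: the texture determines the metric.** For positive definite $G$, define $\lambda_z(G)\in\mathbb R^{\mathcal E}$ by

$$\lambda_z(G)=h^{-2\nu}\sum_{i,j}w_iw_jK\big(G^{1/2}(x_i-x_j)\big)=\sigma^2\int_{|\omega|>h/H}\frac{|\hat w(G^{1/2}\omega)|^2}{(h^2+|\omega|^2)^{\nu+d/2}}\,d\omega,$$

where $\hat w(\omega)=\sum_jw_j\exp(\mathrm i\,\omega\cdot(x_j-z)/h)$.

The function $\hat w$ has bounded derivatives of each order and vanishes to order $k$ at zero. Since $h_0/h\to0$, it converges locally uniformly, with its derivatives, to $(\exp(\mathrm i\,\omega\cdot e)-1)^k$. On compact sets of positive definite matrices, the integrand and its first two derivatives in $G$ are bounded by the integrable function $C\min(|\omega|^{2k},|\omega|^2)|\omega|^{-2\nu-d}$. On such sets, therefore,

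$$\lambda_z(G)\to\big(c_k\,(e^\top Ge)^\nu\big)_{e\in\mathcal E}\qquad\text{in }C^2,\text{ uniformly in }z,$$

with $c_k>0$.

The map $G\mapsto(e^\top Ge)_{e\in\mathcal E}$ is a linear isomorphism on symmetric matrices. On each compact convex set of positive definite matrices, we conclude the following for large $n$.

- Every average of $\lambda_z$ over $z$ is bi-Lipschitz, with a uniform constant.
- The inverse differential $\Gamma_z(G)=D\lambda_z(G)^{-1}$ is uniformly bounded and Lipschitz in $G$.
- The same holds for the $\mathcal G$-measurable version $\Gamma_z^-$ built from $w_i^-$ and $x_i^-$, and (12) gives $|\Gamma_z-\Gamma_z^-|\lessapprox h^{\nu-1}$.

Now let $\psi$ be bounded in $C^2(U')$, and put

$$G_\psi=D\psi^\top D\psi,\qquad b[\psi]=m[\psi]-\lambda_z(G_\psi(z)).$$

Write $v=\psi-\psi_0$ and $v^*(z)=\sup_{|x-z|\le Ch}(|Dv|+|D^2v|)(x)$. We claim that

$$|b[\psi]|\lessapprox h,\qquad|b[\psi]-b[\psi_0]|\lessapprox h\,v^*.\tag{16}$$

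Indeed, write $\psi(x_i)-\psi(x_j)=p+q$ with $p=D\psi(z)(x_i-x_j)$ and $|q|\le Ch^2$. Since $K$ is radial, $b[\psi]=h^{-2\nu}\sum w_iw_j\Phi_{ij}(p,q)$, where

$$\Phi_{ij}(p,q)=n_{ij}K(p+q)-K(p)$$

and $n_{ij}=1+O^*(h)$ does not depend on $\psi$. By (12),

$$|\Phi_{ij}|\lessapprox h^{2\nu+1},\qquad|\partial_p\Phi_{ij}|\lessapprox h^{2\nu},\qquad|\partial_q\Phi_{ij}|\lessapprox h^{2\nu-1}.$$

Replacing $\psi$ by $\psi_0$ changes $p$ by $O(hv^*)$ and $q$ by $O(h^2v^*)$. This proves (16).

**Step 4: the local estimator.** Partition $U$ into equal cubes $Q$ with side in $[r,2r]$ and centers $z_Q$. Let $\Pi$ replace a function by its averages on these cubes. Put $\Gamma^\psi(z)=\Gamma_z(G_\psi(z_Q))$ for $z\in Q$.

We claim that, uniformly over $\psi$ with $G_\psi$ in a fixed compact set of positive definite matrices,

$$\|\Pi R[\psi_0]\|_\infty\lessapprox r^{\nu-1},\qquad\|\Pi(\Gamma^\psi R[\psi_0])\|_{H^{-1}(U)}\lessapprox r^\nu+r^{\nu-1}\|G_\psi-G_{\psi_0}\|_\infty.\tag{17}$$

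Here $H^{-1}$ is the dual of $H^1_0$. The first bound follows from (14) and from (15) with $a=1_Q/|Q|$.

For the second, we may replace $R[\psi_0]$ by $Z$ and $\Gamma_z$ by $\Gamma_z^-$ at a cost $O^*(r^\nu)$. Let $\Gamma^0(z)=\Gamma_z^-(G_{\psi^-}(z_Q))$, which is $\mathcal G$-measurable. Apply (15) to the entries of $1_Q(\Gamma_z^-(G)-\Gamma^0)/|Q|$, for all $G$ in an $n^{-1}$-net. Since $|G_{\psi^-}-G_{\psi_0}|\lessapprox h^{\nu-1}$, this shows that replacing $\Gamma^\psi$ by $\Gamma^0$ costs no more than the right side of (17).

It remains to bound $\zeta=\Pi(\Gamma^0Z)$. By (15), $\|\zeta\|_\infty\lessapprox r^{\nu-1}$. Let $\phi_j$, $j\in\mathbb N^d$, be the orthonormal sine basis of $U$. For $|j|\le1/r$, (15) also gives

$$\Big|\int\zeta\,\phi_j\Big|=\Big|\int\Gamma^0Z\;\Pi\phi_j\Big|\lessapprox n^{-1/2}.$$

Hence

$$\|\zeta\|^2_{H^{-1}}\lessapprox n^{-1}\sum_{1\le|j|\le1/r}|j|^{-2}+r^2\|\zeta\|_2^2\lessapprox n^{-1}r^{2-d}+r^{2\nu}=2r^{2\nu},$$

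which proves (17).

Let $\theta=n^{c_0\varepsilon}$, where $c_0=c_0(d,\nu)$ exceeds the exponents implicit in (17). Call $\psi$ *$\Lambda$-admissible* if $\Gamma^\psi$ is defined and

$$\|\psi\|_{C^\beta(U')}\le\Lambda,\quad G_\psi\ge\Lambda^{-1}\mathrm{Id},\quad\|\Pi R[\psi]\|_\infty\le\theta r,\quad\|\Pi(\Gamma^\psi R[\psi])\|_{H^{-1}}\le\theta r^\nu.$$

Let $\hat\psi_W$ be admissible with the smallest possible integer $\Lambda$, or zero if no admissible map exists. By (17), $\psi_0$ is admissible with a fixed $\Lambda$ for all large $n$. The value of $\Lambda$ for $\hat\psi_W$ therefore stays bounded.

**Step 5: the local error.** Put $\psi=\hat\psi_W$ and $O_0=\psi_0(U)$. Composing $\psi$ with a rigid motion does not change $G_\psi$, $m[\psi]$ or $\Gamma^\psi$. We may thus assume that the identity is the rigid motion closest to $\psi\circ F$ in $L^2(O_0)$. The difference $v=\psi-\psi_0$ remains bounded in $C^\beta$.

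Let $E=G_\psi-G_{\psi_0}$. We use the identity

$$R[\psi_0]-R[\psi]=\lambda_z(G_\psi)-\lambda_z(G_{\psi_0})+b[\psi]-b[\psi_0].\tag{18}$$

First average (18) over a cube $Q$, on which both metrics vary by $O(r)$. Admissibility, (16), (17) and the bi-Lipschitz property from Step 3 give $\|E\|_\infty\lessapprox r$.

Next multiply (18) by $\Gamma^\psi$. The right side becomes $E+O^*(r|E|+hv^*)$. After applying $\Pi$, the left side is $O^*(r^\nu)$ in $H^{-1}$, by admissibility and (17). Poincaré's inequality gives $\|E-\Pi E\|_{H^{-1}}\le Cr\|E\|_2$, and we have $|E|\le C|Dv|$. Hence

$$\|E\|_{H^{-1}(U)}\lessapprox r^\nu+r\|Dv\|_2+h\|v^*\|_2.\tag{19}$$

We now use two standard inequalities on the Lipschitz domain $O_0$:

$$\|\bar v\|_2\le C\|D\bar v+D\bar v^\top\|_{H^{-1}},\qquad\|D\bar v\|_4^2\le C\|\bar v\|_2\|\bar v\|_{C^2}.\tag{20}$$

The first is Korn's inequality in $L^2$. It holds for $\bar v$ orthogonal to all maps $s\mapsto As+b$ with $A$ skew-symmetric (Amrouche et al., 2006; the proof through Nečas' inequality applies in every dimension). The second is a Gagliardo–Nirenberg inequality.

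Take $\bar v=v\circ F=\psi\circ F-\mathrm{id}$. Our normalization gives the required orthogonality, and

$$D\bar v+D\bar v^\top=DF^\top(E\circ F)\,DF-D\bar v^\top D\bar v.$$

Moreover, $\|\bar v\|_{C^2}\to0$. Indeed, the maps $\psi\circ F$ are precompact in $C^2$ and $E\to0$. Every limit is thus a rigid motion, and by the normalization it is the identity.

By (20), the quadratic term can therefore be absorbed. Since $F$ is a $C^2$ diffeomorphism, we obtain

$$\|v\|_{L^2(U)}\le C\|E\|_{H^{-1}(U)}.\tag{21}$$

For a small cube $Q_t\subset U$ of side $t\ge r$, Taylor's formula and the equivalence of norms on polynomials give

$$\sup_{2Q_t}|D^lv|\le Ct^{-l-d/2}\|v\|_{L^2(Q_t)}+Ct^{\beta-l},\qquad l=0,1,2.\tag{22}$$

Square (22) and sum over a partition of $U$. Combined with (19), (21) and $h\le r^2$, this yields

$$\|v\|_2\le n^{c\varepsilon}\Big(\frac rt\|v\|_2+t^\beta\Big).$$

Choosing $t\in[2n^{c\varepsilon}r,4n^{c\varepsilon}r]$ gives $\|v\|_2\lessapprox r^\beta\lessapprox r^\nu$.

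Each cube $Q$ contains at most $Cnr^d$ of the points $x_i$. Let $I_W=\{i:X_i\in U\times U^\perp\}$. By (22) with $l=0$,

$$\min_L\frac1n\sum_{i\in I_W}|L(\hat\psi_W(x_i))-S_i|^2\lessapprox n^{-2\gamma}.\tag{23}$$

**Step 6: gluing.** Let $\tau=n^{-\gamma+\eta/2}$, and take $\varepsilon$ so small that (23) is $o(\tau^2)$. Choose the largest $J\le n$ for which there are points $\hat S_1,\dots,\hat S_n$ satisfying

$$\min_L\frac1n\sum_{i\in I_W}|L(\hat\psi_W(x_i))-\hat S_i|^2\le\tau^2$$

for all retained boxes among the first $J$. Output such points. By (23), the true $S_i$ are eventually feasible for each fixed $J$, so the chosen $J$ tends to infinity.

By Step 1, we can cover $\overline{\Omega_0}$ by finitely many balls with connected union, each compactly contained in $\psi_0(U)$ for an eventually retained box. On each ball, $\hat S$ is within $2\tau$ of a rigid motion of $S$ in the empirical norm.

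The intersection of two overlapping balls contains a positive fraction of the samples, with nondegenerate empirical covariance. The two rigid motions therefore differ by $O(\tau)$. Chaining through the cover gives $\mathrm{err}(\hat S)\le C\tau\le n^{-\gamma+\eta}$.

The truth satisfies all constraints with room to spare. All choices can therefore be made from countable dense sets, so the estimator is measurable. ∎

## D Proof of the lower bound

We prove Theorem 4.3. Let $r$ be as in Appendix C, and put $\kappa=\nu+d/2$ and $t=\sqrt{c_n}\,r^{\nu-1}$.

**Hypotheses.** Fix disjoint closed cubes $C_1,C_2\subset\Omega_0$. Place $J\asymp r^{-d}$ disjoint cubes of side $r$ in $C_1$, with centers $s_q$. Let $b$ be a smooth vector field supported in $(-\frac12,\frac12)^d$ and equal to $e_1$ on $[-\frac14,\frac14]^d$.

For $\vartheta\in\{0,1\}^J$, let $\phi^t_\vartheta$ be the flow at time $t$ of

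$$b_\vartheta(y)=\sum_q\vartheta_q\,b(y-s_q/r),$$

and set $\varphi_\vartheta(s)=r\phi_\vartheta^t(s/r)$. Take $S_i=\varphi_\vartheta(S_i^0)$ with $S_i^0$ i.i.d. uniform on $\Omega$. Since $D\varphi_\vartheta=\mathrm{Id}+O(t)$, the law of $S_i$ lies in $\mathcal P$ for large $n$. We reveal the $S_i^0$ to the estimator and condition on them.

**Separation.** With probability tending to one, each cube $s_q+[-r/8,r/8]^d$ contains at least $cnr^d$ of the $S_i^0$. On this cube $\varphi_\vartheta=\mathrm{id}+\vartheta_q\,rt\,e_1$.

By the Varshamov–Gilbert bound, there are at least $2^{J/8}$ vectors $\vartheta$ with pairwise Hamming distance at least $J/8$ (Tsybakov, 2009, Lemma 2.9). The corresponding latent configurations have empirical distance at least $crt=c\sqrt{c_n}\,n^{-\gamma}$.

This remains true modulo rigid motions. Indeed, suppose $\varphi_\vartheta$ and $L\circ\varphi_{\vartheta'}$ have empirical distance $a$. Both $\varphi_\vartheta$ and $\varphi_{\vartheta'}$ fix the samples in $C_2$, which forces $\sup_\Omega|L-\mathrm{id}|\le Ca$, and hence $a\ge c'rt$. For large $n$, an estimate with error below $c_nn^{-\gamma}$ therefore determines $\vartheta$.

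**Information.** Consider one coordinate of the rescaled field $r^{-\nu}f(ry)$. Its random part has spectral density $\sigma^2(r^2+|\omega|^2)^{-\kappa}$. Let $\chi\ge0$ be a smooth radial function supported in the unit ball with $\chi(0)=1$, and put

$$A(\omega)=\sigma^{-1}\big(r^2+|\omega|^2+\chi(\omega)\big)^{\kappa/2}.$$

The coordinate is distributed as an independent sum $p+\zeta$. Here $\zeta$ is centered Gaussian with spectral density $A^{-2}$, and $p$ consists of the mean and a field with frequencies in the unit ball. On $\Omega/r$ we have

$$\mathbb E|D^lp|^2\le C_l\,r^{2-2\nu}\qquad(l\ge1).\tag{24}$$

The Cameron–Martin norm $\|g\|_*$ of $\zeta$ is a constant multiple of $\|A(-\mathrm i\nabla)g\|_2$. It is equivalent to the $H^\kappa$ norm, uniformly in $r$.

We have $|D^lA|\le C_l(1+|\omega|)^{\kappa-l}$, and the derivatives of $b_\vartheta$ of each order are uniformly bounded. Under these conditions the commutator $[A(-\mathrm i\nabla),b_\vartheta\cdot\nabla]$ is uniformly bounded from $H^\kappa$ to $L^2$ (Hörmander, 1985, Section 18.1). The function $g_t=g\circ\phi^t_\vartheta$ solves $\partial_tg_t=b_\vartheta\cdot\nabla g_t$. Integration by parts gives $|\partial_t\|g_t\|_*^2|\le C\|g_t\|_*^2$, and therefore

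$$\exp(-Ct)\|g\|_*\le\|g\circ\phi^t_\vartheta\|_*\le\exp(Ct)\|g\|_*.\tag{25}$$

Let $\Sigma_\vartheta$ be the covariance matrix of the values $\zeta(S_i/r)$ under $\vartheta$. Since

$$\operatorname{Var}\sum_ia_i\zeta(y_i)=\sup_{\|g\|_*\le1}\Big(\sum_ia_ig(y_i)\Big)^2,$$

(25) implies $(1-Ct)\Sigma_0\le\Sigma_\vartheta\le(1+Ct)\Sigma_0$. Given $p$, the observations are Gaussian. The Kullback–Leibler divergence of their law under $\vartheta$ from their law under $0$ is thus at most

$$Cnt^2+\tfrac12\|p\circ\phi_\vartheta^t-p\|_*^2.$$

Now $p\circ\phi^t_\vartheta-p=\int_0^t(b_\vartheta\cdot\nabla p)\circ\phi_\vartheta^{t'}\,dt'$, and the support of $b_\vartheta$ has volume $O(r^{-d})$. By (24) and (25), the second term has expectation at most $Ct^2r^{2-2\nu-d}=Cnt^2$.

By convexity of the divergence and independence of the $D$ coordinates, the divergence of the full data is at most

$$Cnt^2=Cc_nr^{-d}\le Cc_nJ.$$

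Fano's inequality now shows that any guess of a uniformly chosen hypothesis fails with probability at least

$$1-\frac{Cc_nJ+\log2}{(J/8)\log2}\to1.$$

Together with the separation, this proves the theorem. ∎
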